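\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for the Gauss-Seidel Method\\ with Oblique Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the theorem of Wang, Li, Bao and Lv that the Gauss-Seidel method with oblique direction (GSO) solves the linear least-squares problem. The matrix has $n$ nonzero columns and may have any shape and rank, the system may be inconsistent, and a step is skipped only when its two columns are parallel. The proof combines the Pythagorean theorem with one application of the Cauchy-Schwarz inequality, and needs neither compactness nor an iteration matrix. It also gives a rate: $n$ steps multiply the least-squares error by at most $1-1/(n\kappa^2)$, where $\kappa$ is the ratio of the extreme nonzero singular values. For $n\geq3$, the same argument proves the theorem of these authors on the randomized version (RGSO), with a convergence factor at least as good as theirs.\\

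{\bf Key words:} linear least-squares problem, Gauss-Seidel method, oblique direction, linear convergence, elementary proof.
\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ have nonzero columns $A_1,\dots,A_n$, let $b\in\R^m$, and consider the problem
\begin{equation}\label{ls}
\min_{x\in\R^n}F(x),\qquad F(x)=\|Ax-b\|^2 .
\end{equation}
The error of a point $x$ is $\delta(x)=F(x)-\min F$. The coordinate descent (CD) method minimizes $F$ along one coordinate at a time. Wang, Li, Bao and Lv \cite{WLBL} introduced the GSO method, which moves along a combination of two coordinate vectors, and its randomized version, the RGSO method. Their main theorem \cite[Theorem 1]{WLBL} says that $\delta(x^{(k)})\to0$ for the GSO iterates. Its proof regroups the iterates into sweeps, takes limits at each position of a sweep, extracts a convergent subsequence and identifies its limit. A separate argument \cite[Lemma 1, Theorem 2]{WLBL} gives, for the RGSO method,
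\begin{equation}\label{old}
E_k\delta(x^{(k+1)})\leq\left(1-\frac{1}{(n-2)(\kappa_F^2(A)-1)}\right)\delta(x^{(k)}),\qquad k\geq2 .
\end{equation}
The factor in \eqref{old} is defined when $n\geq3$ and $\operatorname{rank}A\geq2$.

Oblique steps are known to be orthogonal projections onto the intersection of two hyperplanes; see \cite{JL} for a greedy column method and \cite{SHZX} for the row version. The main theorem can therefore also be deduced from Halperin's theorem on cyclic projections \cite{H}, which has a short proof through Kakutani's lemma \cite{NS}. In finite dimension one can instead show that the matrix of a sweep has norm less than one, as is done for the Kaczmarz method in \cite[Lemma 1]{YD}. Explicit rates for cyclic methods are commonly obtained by telescoping over a sweep and applying the Cauchy-Schwarz inequality, as in \cite{BGM} for projections and \cite{BT} for block coordinate descent. Sharper estimates for the CD and Kaczmarz methods are given in \cite{SY,YD}, and the randomized CD method is analyzed in \cite{LL}.

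The telescoping idea is borrowed from this literature, and the orthogonality relations of Lemma \ref{step} below were observed in \cite{WLBL}. The contribution here is to combine them in an estimate for a single entry of $A^T(b-Ax)$, in which the oblique directions no longer appear. Summing this estimate over the entries proves the main theorem, with an explicit rate. Replacing the sum over a sweep by an expectation proves \eqref{old}. No result of the papers above is assumed. Throughout, a step is skipped only when its denominator is zero; Example \ref{ex} shows that a fixed positive skipping tolerance cannot be allowed for every matrix.

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_{A^TA}=\|Ax\|$, and $e_i$ for the $i$th coordinate vector. The spectral norm, the Frobenius norm and the smallest nonzero singular value of $A$ are $\|A\|_2$, $\|A\|_F$ and $\sigma_{\min}(A)$, and
\[
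\kappa(A)=\|A\|_2/\sigma_{\min}(A),\qquad \kappa_F(A)=\|A\|_F/\sigma_{\min}(A).
\]
The residual and its change in one step are
\[
r^{(k)}=b-Ax^{(k)},\qquad s^{(k)}=r^{(k)}-r^{(k+1)} .
\]
Finally, $E_k$ is the expectation given the first $k$ column indices $i_1,\dots,i_k$.

Section 2 recalls the CD step and a standard bound for the error. Section 3 proves the two convergence theorems, and Section 4 concludes.

\section{Coordinate Descent Method}

Both methods start from an arbitrary $x^{(0)}\in\R^n$ with one CD step,
\begin{equation}\label{cd}
x^{(1)}=x^{(0)}+\frac{A_{i_1}^Tr^{(0)}}{\|A_{i_1}\|^2}\,e_{i_1},
\end{equation}
after which $A_{i_1}^Tr^{(1)}=0$. Thus a CD step cancels one entry of $A^T(b-Ax)$.

This vector controls the error. If $\tilde x$ is any solution of \eqref{ls}, then $A^T(b-A\tilde x)=0$. Hence $\delta(x)=\|x-\tilde x\|_{A^TA}^2$ and $A^T(b-Ax)=A^TA(\tilde x-x)$. Every eigenvalue $\lambda$ of $A^TA$ satisfies $\sigma_{\min}^2(A)\lambda\leq\lambda^2$, so
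\begin{equation}\label{err}
\sigma_{\min}^2(A)\,\delta(x)\leq\|A^T(b-Ax)\|^2 .
\end{equation}

\section{Convergence of the GSO Method and its Randomized Version}

\subsection{Gauss-Seidel Method with Oblique Direction}

Given column indices $i_1,i_2,\dots$, put, for $k\geq1$,
\[
d_k=e_{i_{k+1}}-\frac{A_{i_k}^TA_{i_{k+1}}}{\|A_{i_k}\|^2}\,e_{i_k},\qquad
g_k=\|A_{i_{k+1}}\|^2-\frac{(A_{i_k}^TA_{i_{k+1}})^2}{\|A_{i_k}\|^2}=\|Ad_k\|^2 .
\]
The oblique step of \cite{WLBL} is
\begin{equation}\label{obl}
x^{(k+1)}=x^{(k)}+\frac{A_{i_{k+1}}^Tr^{(k)}}{g_k}\,d_k .
\end{equation}
If $g_k=0$, that is, if the two columns are parallel, \eqref{obl} is read as $x^{(k+1)}=x^{(k)}$, following \cite[Remark 3]{WLBL}. The GSO method takes the indices in cyclic order.

\begin{algorithm}[H]
\caption{The GSO method \cite{WLBL}}\label{gso}
\begin{algorithmic}[1]
\State Take $i_1=1$ and obtain $x^{(1)}$ from \eqref{cd}
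\State For $k=1,2,\dots$, take $i_{k+1}=(k\bmod n)+1$ and obtain $x^{(k+1)}$ from \eqref{obl}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{step}
For any sequence of indices and every $k\geq1$, the residual $r^{(k+1)}$ is orthogonal to $A_{i_k}$ and $A_{i_{k+1}}$, and
\begin{equation}\label{pyth}
\|s^{(k)}\|^2=\delta(x^{(k)})-\delta(x^{(k+1)}).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{cd} and induction, we may assume $A_{i_k}^Tr^{(k)}=0$. If $g_k=0$, then $r^{(k+1)}=r^{(k)}$ is orthogonal to both of the parallel columns. Otherwise, since $A_{i_k}^TAd_k=0$ and $A_{i_{k+1}}^TAd_k=g_k$, step \eqref{obl} keeps entry $i_k$ of $A^Tr$ at zero and cancels entry $i_{k+1}$. In both cases $s^{(k)}$ is a combination of the two columns, so it is orthogonal to $r^{(k+1)}$. Thus $\|r^{(k)}\|^2=\|r^{(k+1)}\|^2+\|s^{(k)}\|^2$, which is \eqref{pyth}.
\end{proof}

The following is \cite[Theorem 1]{WLBL}, with a rate added.

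\begin{theorem}\label{main}
Let $A\in\R^{m\times n}$ have nonzero columns, let $b\in\R^m$ and $x^{(0)}\in\R^n$ be arbitrary, and let $\tilde x$ be any solution of \eqref{ls}. The iterates of Algorithm \ref{gso} satisfy
\begin{equation}\label{rate}
\delta(x^{(k+n)})\leq\left(1-\frac{1}{n\,\kappa^2(A)}\right)\delta(x^{(k)}),\qquad k\geq1 .
\end{equation}
In particular, $\lim\limits_{k\to\infty}\|x^{(k)}-\tilde x\|_{A^TA}=0$, that is, $Ax^{(k)}$ converges to $A\tilde x$.
\end{theorem}

\begin{proof}
Fix $k\geq1$. Each index $j$ equals $i_{l+1}$ for some $l\in\{k,\dots,k+n-1\}$, and then $A_j^Tr^{(l+1)}=0$ by Lemma \ref{step}. Telescoping and the Cauchy-Schwarz inequality give
\begin{equation}\label{key}
(A_j^Tr^{(k)})^2=\Bigl(\sum_{t=k}^{l}A_j^Ts^{(t)}\Bigr)^2\leq n\sum_{t=k}^{k+n-1}(A_j^Ts^{(t)})^2 .
\end{equation}
Sum over $j$, and use \eqref{err} on the left and \eqref{pyth} on the right:
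\[
\sigma_{\min}^2(A)\,\delta(x^{(k)})\leq n\sum_{t=k}^{k+n-1}\|A^Ts^{(t)}\|^2\leq n\|A\|_2^2\bigl(\delta(x^{(k)})-\delta(x^{(k+n)})\bigr).
\]
This is \eqref{rate}, and iterating it gives $\|x^{(k)}-\tilde x\|^2_{A^TA}=\delta(x^{(k)})\to0$.
\end{proof}

{\bf Remark 1.} For the limit alone, even less is needed. By \eqref{pyth}, $\sum_t\|s^{(t)}\|^2<\infty$, so $s^{(t)}\to0$. The middle sum in \eqref{key} has at most $n$ terms, so $A^Tr^{(k)}\to0$, and \eqref{err} finishes the proof. The argument in \cite{WLBL} also passes through $A^Tr^{(k)}\to0$, and \eqref{err} replaces all of its later steps.

\medskip
{\bf Remark 2.} The projection proofs mentioned in Section 1 also need Lemma \ref{step}, in order to recognize the steps as projections. They must then form the linear operator of a sweep, show that it shortens every nonzero vector in the range of $A$, and pass to its powers by compactness of the unit sphere or by Kakutani's lemma. The single line \eqref{key} takes the place of these three steps. It also supplies a constant, and it carries over to random indices, for which there is no fixed sweep operator.

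\medskip
{\bf Remark 3.} The proof uses only $A_{i_k}^Tr^{(k)}=0$ and \eqref{pyth}, so \eqref{rate} holds for the cyclic CD method too. For that method and columns of equal length, it is the first of the bounds in \cite[Proposition 3.1]{SY}. In particular, \eqref{rate} makes no claim that GSO is faster than CD.

\begin{example}\label{ex}\upshape
As a numerical safeguard, the pseudocode in \cite{WLBL} skips a step whenever $g_k\leq\varepsilon$, whereas the proofs there concern the exact recurrence \eqref{obl}. The two iterations coincide if $\varepsilon$ is smaller than each of the finitely many possible positive values of $g_k$. Without such a restriction, convergence can fail. Take $A=\sqrt{\varepsilon}\,I_2$, $b=Ae_2$ and $x^{(0)}=0$. Then $x^{(1)}=0$ and every $g_k$ equals $\varepsilon$, so the safeguarded iteration stays at $0$, where $\delta=\varepsilon$.
\end{example}

\subsection{Randomized Gauss-Seidel Method with Oblique Direction}

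Let $n\geq3$. The RGSO method takes the same steps, but draws each new index at random, avoiding the two most recent ones.

\begin{algorithm}[H]
\caption{The RGSO method \cite{WLBL}}\label{rgso}
\begin{algorithmic}[1]
\State Draw $i_1\neq i_2$, and obtain $x^{(1)}$ from \eqref{cd} and $x^{(2)}$ from \eqref{obl}
\State For $k=2,3,\dots$, draw $i_{k+1}$ uniformly from $\{1,\dots,n\}\setminus\{i_{k-1},i_k\}$ and obtain $x^{(k+1)}$ from \eqref{obl}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{random}
Let $A\in\R^{m\times n}$ have $n\geq3$ columns, all nonzero, and let $b\in\R^m$ and $x^{(0)}\in\R^n$ be arbitrary. The iterates of Algorithm \ref{rgso} satisfy
\begin{equation}\label{rrate}
E_k\delta(x^{(k+1)})\leq\left(1-\frac{1}{(n-2)\,\kappa^2(A)}\right)\delta(x^{(k)}),\qquad k\geq2 .
\end{equation}
In particular, \eqref{old} holds if $\operatorname{rank}A\geq2$. In both bounds $\delta(x)=\|x-\tilde x\|_{A^TA}^2$ for any solution $\tilde x$ of \eqref{ls}.
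\end{theorem}

\begin{proof}
The counterpart of \eqref{key} is
\[
(A_j^Tr^{(k)})^2\leq(n-2)\,E_k\bigl[(A_j^Ts^{(k)})^2\bigr].
\]
It follows from Lemma \ref{step}: the left side is zero for $j\in\{i_{k-1},i_k\}$, while any other $j$ is drawn with probability $1/(n-2)$, in which case $A_j^Ts^{(k)}=A_j^Tr^{(k)}$. Summing over $j$ as before,
\[
\sigma_{\min}^2(A)\,\delta(x^{(k)})\leq(n-2)\,E_k\|A^Ts^{(k)}\|^2\leq(n-2)\|A\|_2^2\bigl(\delta(x^{(k)})-E_k\delta(x^{(k+1)})\bigr).
\]
This is \eqref{rrate}. If $\operatorname{rank}A\geq2$, then $\|A\|_2^2+\sigma_{\min}^2(A)\leq\|A\|_F^2$. Hence $\kappa^2(A)\leq\kappa_F^2(A)-1$, and \eqref{old} follows.
\end{proof}

{\bf Remark 4.} If $\operatorname{rank}A\geq3$, the last inequality is strict, so \eqref{rrate} improves on \eqref{old}. If $\operatorname{rank}A=1$, all columns are parallel and $x^{(1)}$ already solves \eqref{ls}.

\medskip
{\bf Remark 5.} The iterates themselves converge, whatever the rank of $A$. Only finitely many directions $d_k$ occur, and a step is taken only if $Ad_k\neq0$. So there is a constant $C$, depending only on $A$, with
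\[
\|x^{(k+1)}-x^{(k)}\|\leq C\|s^{(k)}\|\leq C\,\delta(x^{(k)})^{1/2},\qquad k\geq1 .
\]
For GSO, the right side decays geometrically by \eqref{rate}. Hence $x^{(k)}$ converges at a geometric rate to a point at which $\delta=0$. For RGSO, the expectation of the right side decays geometrically by \eqref{rrate} and Jensen's inequality. Hence $\sum_k\|x^{(k+1)}-x^{(k)}\|$ is almost surely finite, the iterates have a random limit $x^{(\infty)}$, and $E\|x^{(k)}-x^{(\infty)}\|$ decays geometrically. Since $E\delta(x^{(\infty)})\leq E\delta(x^{(k)})\to0$, the limit almost surely solves \eqref{ls}.

\section{Conclusion}

Both convergence theorems of \cite{WLBL} follow from two facts about an oblique step: it cancels the selected entry of $A^Tr$, and it lowers the error by the squared length of the change in the residual. Every nonzero entry is selected within $n$ steps by the GSO method, and with probability $1/(n-2)$ at the next step by the RGSO method. Summing over the entries gives an explicit linear rate in each case.

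\begin{thebibliography}{10}

\bibitem{BGM} C. Badea, S. Grivaux and V. M\"uller. The rate of convergence in the method of alternating projections. arXiv:1006.2047, 2010.

\bibitem{BT} A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM J. Optim.}, 23(4):2037--2060, 2013.

\bibitem{H} I. Halperin. The product of projection operators. \emph{Acta Sci. Math. (Szeged)}, 23:96--99, 1962.

\bibitem{JL} L.-L. Jin and H.-B. Li. Greedy double subspaces coordinate descent method via orthogonalization. arXiv:2203.02153, 2022.

\bibitem{LL} D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. \emph{Math. Oper. Res.}, 35(3):641--654, 2010.

\bibitem{NS} A. Netyanun and D. C. Solmon. Iterated products of projections in Hilbert space. \emph{Amer. Math. Monthly}, 113(7):644--648, 2006.

\bibitem{SHZX} Y. Su, D. Han, Y. Zeng and J. Xie. On greedy multi-step inertial randomized Kaczmarz method for solving linear systems. arXiv:2308.00467, 2023.

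\bibitem{SY} R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130, 2016.

\bibitem{WLBL} F. Wang, W. Li, W. Bao and Z. Lv. Gauss-Seidel method with oblique direction. arXiv:2106.00594, 2021.

\bibitem{YD} R. Yu and J. Diakonikolas. Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034, 2026.

\end{thebibliography}

\end{document}
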